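\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{{\rm Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Unavoidable Saddle Points of \\ Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Friedman, Sturmfels and Zubkov found a counterexample to a conjecture of Brunel,
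Moitra, Rigollet and Urschel on the likelihood of determinantal point processes.
We prove that every irreducible kernel on $n \geq 3$ items is a counterexample.
Counted up to signs and with multiplicity, its population likelihood has at least
$\binom{2n-3}{n-1}$ irreducible positive-definite critical points. The bound rises
to $n^{n-2}$ if the kernel has no zero entries and is strongly diagonally dominant.
In contrast, an open set of kernels has no spurious local maxima.
\end{abstract}

\section{Introduction}

A positive-definite $n \times n$ matrix $\Theta$ defines a random subset $X$ of
$[n] = \{1,\ldots,n\}$, called a determinantal point process (DPP). We work with
its {\em kernel} $K = \Theta(\Theta+\Id)^{-1}$. This identifies the
positive-definite cone with the set $\cK_n$ of real symmetric matrices satisfying
$0 \prec K \prec \Id$. The event $S \subseteq X$ has probability $\det(K_S)$, and
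the event $X = I$ has probability
\begin{equation}
\label{eq:p}
p_I(K) \,\,=\,\, \frac{\det(\Theta_I)}{\det(\Theta+\Id)}
\,\,=\,\, (-1)^{n-|I|} \det\bigl(K - \Id_{[n] \setminus I}\bigr).
\end{equation}
Here $\Id_S$ is the diagonal matrix with ones on $S$ and zeros elsewhere. Our data
are strictly positive probability vectors $u = (u_I : I \subseteq [n])$, and the
log-likelihood function is $L_u = \sum_I u_I \log p_I$. When $u = p(K^*)$ for some
kernel $K^*$, we write $L^*$ for $L_u$ and call it the {\em population likelihood}.
All critical points in this article lie in $\cK_n$, so they correspond to real
positive-definite matrices $\Theta$. The {\em index} of a critical point is the
number of positive eigenvalues of its Hessian. Local maxima have index $0$.

The {\em graph} of $K$ has an edge $ij$ for each nonzero off-diagonal entry. Its
connected components are the {\em blocks} of $K$, and $K$ is {\em irreducible} if
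there is only one block. The group $G = \{\pm 1\}^n/\{\pm 1\}$ acts on $\cK_n$ by
conjugation with diagonal sign matrices. Its orbits are the fibers of the map $p$;
see \cite[(2.4)]{BMRU}. We always count critical points up to this action.

A {\em partial decoupling} of $K^*$ is obtained by choosing a set partition of
$[n]$ and erasing the entries between different parts. Brunel, Moitra, Rigollet
and Urschel showed that these matrices are critical points of $L^*$, and they
conjectured that there are no others \cite[Theorem~11 and Conjecture~12]{BMRU}.
Friedman, Sturmfels and Zubkov \cite[Proposition 2.2]{FSZ} refuted this by
computing all critical points for one $3 \times 3$ matrix. One may still hope that
the conjecture is true for some useful class of kernels, such as sparse ones or
weakly correlated ones. Our first result determines the graphs on which it can hold.

\begin{theorem}
\label{thm:graphs}
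Let $\Gamma$ be a graph on $[n]$. If some component of $\Gamma$ has at least three
vertices, then, for every kernel $K^*$ with graph $\Gamma$, the function $L^*$ has
a critical point that is not a partial decoupling. Otherwise there is a kernel
with graph $\Gamma$ for which all critical points of $L^*$ are partial decouplings.
\end{theorem}

The additional critical points are forced by topology, and there are many of them.
Delete each edge of the complete graph on $[n]$ independently with probability $t$.
We write the probability that the graph stays connected as $(1-t)^{n-1} h_n(t)$.
Then $h_n(t) = \sum_k h_{n,k}\, t^k$ is a polynomial with nonnegative integer
coefficients, and $h_n(1) = n^{n-2}$ is the number of trees on $[n]$. At least
$n-1$ edges must be deleted to disconnect the complete graph, and hence
\begin{equation}
\label{eq:lowdegree}
h_{n,k} \,=\, \binom{n+k-2}{k} \qquad \hbox{for } \, 0 \leq k \leq n-2.
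\end{equation}
Let $m_k(u)$ be the number of irreducible critical points of $L_u$ that have index
$k$. We say that a kernel $K$ is {\em strongly diagonally dominant} if
\begin{equation}
\label{eq:dominant}
\sum_{j \neq i} \frac{|K_{ij}|}{\min(K_{jj},\,1-K_{jj})} \,\,\leq\,\, \frac{1}{6}
\qquad \hbox{for all } \, i \in [n].
\end{equation}
The {\em multiplicity} of a critical point is its multiplicity as a solution of
the complex likelihood equations. It is infinite if that solution is not isolated.

\begin{theorem}
\label{thm:count}
Let $K^*$ be an irreducible kernel on $n \geq 2$ items.
\begin{enumerate}
\item[(a)] For almost all $u$ in a neighborhood of $p(K^*)$, we have
$m_k(u) \geq \binom{n+k-2}{k}$ for $0 \leq k \leq n-2$. The function $L^*$ has at
least $\binom{2n-3}{n-1}$ irreducible critical points, counted with multiplicity.
\item[(b)] Suppose that $K^*$ has no zero entries, and that either $n \leq 5$ or
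$K^*$ satisfies (\ref{eq:dominant}). For almost all $u$ in a neighborhood of
$p(K^*)$, we have
$$ m_k(u) \,\geq\, h_{n,k} \,\,\hbox{ for all } k
\qquad \hbox{and} \qquad \sum_k (-1)^k m_k(u) \,=\, h_n(-1). $$
The function $L^*$ has at least $n^{n-2}$ irreducible critical points, counted
with multiplicity.
\end{enumerate}
\end{theorem}

The conjecture in \cite{BMRU} predicts exactly one irreducible critical point,
namely $K^*$ itself. The bound in part (a) grows like $4^n/(8\sqrt{\pi n})$.

\begin{example}[$n = 3,4,5$]
The first interesting polynomials are
$$ h_3 = 1+2t, \quad h_4 = 1+3t+6t^2+6t^3, \quad
h_5 = 1+4t+10t^2+20t^3+30t^4+36t^5+24t^6 . $$
Every kernel of these sizes without zero entries thus has at least $3$, $16$ and
$125$ irreducible critical points, counted with multiplicity. The computation for
$n=3$ in \cite[Example 2.1]{FSZ} found five.
\end{example}

The motivation for the conjecture was that local search should find the true
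kernel. For that purpose, the critical points which matter most are those of
index $0$. Our bound in that index is only $h_{n,0} = 1$, and it cannot be improved.

\begin{theorem}
\label{thm:benign}
For every $n$, there is a nonempty open set of irreducible kernels $K^*$ such that
every critical point of $L^*$ outside the orbit of $K^*$ has positive index.
\end{theorem}

We build on two ideas from the earlier papers. The use of negative association to
show that partial decouplings are saddle points is due to \cite{BMRU}. The sorting
of all critical points by their block structure is \cite[Theorem 3.1]{FSZ}, where
it serves to count complex solutions. Anzai and Hino \cite{AH} recently studied
perturbations between blocks for general data. For a different model, the
projection DPP of rank two, Friedman \cite{Fri} proved that all $(n-1)!/2$ critical
points are real local maxima. We know of no earlier lower bound larger than one
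for the number of irreducible critical points of an arbitrary irreducible DPP.

Section~\ref{sec2} shows that reducible critical points have many ascent
directions. In Section~\ref{sec3} we compute the cohomology of the space of
irreducible DPPs, and we deduce Theorem~\ref{thm:count} by Morse theory.
Section~\ref{sec4} contains the two constructions that limit these results, and it
completes the proofs of Theorems~\ref{thm:graphs} and~\ref{thm:benign}.

\section{Ascent Directions}
\label{sec2}

By (\ref{eq:p}), the gradient of $\log p_I$ at $K$ is the matrix
$M_I = M_I(K) = (K - \Id_{[n]\setminus I})^{-1}$. If $X$ has distribution $u$, then
the gradient and the Hessian of $L_u$ are
\begin{equation}
\label{eq:derivatives}
\EE[M_X] \qquad {\rm and} \qquad H \,\mapsto\, -\EE \tr(M_X H M_X H).
\end{equation}
Differentiating $\sum_I p_I = 1$ gives $\sum_I p_I(K) M_I(K) = 0$. We quote two
results from the literature.
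\begin{enumerate}
\item[(F)] If $K$ is irreducible then it is a nondegenerate maximum of $L_{p(K)}$.
Equivalently, the Fisher information $H \mapsto \sum_I p_I \tr(M_I H)^2$ is
positive-definite, so the $M_I$ span the space of symmetric matrices
\cite[Theorems 7 and 8]{BMRU}.
\item[(N)] Let $X$ be a DPP and let $A,B$ be disjoint. An increasing function of
$X \cap A$ and an increasing function of $X \cap B$ have covariance at most $0$.
This remains true after conditioning on $X \cap S$, where $S$ is disjoint from
$A \cup B$ \cite[Theorem 8.1]{Ly}.
\end{enumerate}

We often split off one item. Let $C$ be the upper left $(n-1) \times (n-1)$
submatrix of $K$, let $(b,c)$ be the last column of $K$, and set
$N = M_{I \setminus n}(C)$. By Schur complements, the conditional probability of
$n \in X$ given $X \setminus n = I \setminus n$, for the DPP with kernel $K$, is
$q = c - b^T N b$, and
\begin{equation}
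\label{eq:schur}
M_I(K) \,=\, (N \oplus 0) \,+\, \xi\, w w^T, \qquad {\rm where} \quad
w = \begin{bmatrix} -Nb \\ 1 \end{bmatrix} \quad {\rm and} \quad
\xi = \frac{{\bf 1}_{n \in I} - q}{q(1-q)} .
\end{equation}
For a function $f$ on subsets, we write
$\Delta_i f(I) = f(I \cup i) - f(I \setminus i)$. We say that $f$ {\em depends on}
$i$ if $\Delta_i f$ is not identically zero.

\begin{lemma}
\label{lem:basic}
Let $K \in \cK_n$ and let $u$ be a data vector.
\begin{enumerate}
\item[(i)] The matrices $\Delta_i M$ are positive semidefinite. If $K$ is
irreducible and $x \in \CC^n \setminus \{0\}$, then the increasing function
$I \mapsto \bar x^T M_I x$ depends on every $i \in [n]$.
\item[(ii)] The sets $\{L_u \geq a\}$ are compact. If $K$ is a critical point of
$L_u$, then its eigenvalues lie in the interval $[\,u_{[n]},\, 1-u_\emptyset\,]$.
\item[(iii)] If $n \leq 2$ and $K$ is an irreducible critical point of $L_u$, then
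$p(K) = u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i \notin I$, we have $1 + (M_I)_{ii} = -p_{I \cup i}/p_I$ by (\ref{eq:p}). The
Sherman--Morrison formula gives
\begin{equation}
\label{eq:increment}
M_{I \cup i} - M_I \,\,=\,\, \frac{p_I}{p_{I \cup i}} \, M_I e_i e_i^T M_I
\,\,\succeq\,\, 0 .
\end{equation}
Suppose $\bar x^T M_I x$ does not depend on $i$. Then $e_i^T M_I x = 0$ and
$M_{I \cup i}\, x = M_I x$ whenever $i \notin I$. Hence $e_i^T M_J x = 0$ for all
$J$, and (F) implies $x = 0$. This proves (i).

If $L_u \geq a$ then $u_I \log p_I \geq a$ for each $I$. This bounds
$p_{[n]} = \det(K)$ and $p_\emptyset = \det(\Id-K)$ from below, so $\{L_u \geq a\}$
is compact. At a critical point, (i) implies
$$ u_{[n]} M_{[n]} + (1-u_{[n]}) M_\emptyset \,\,\preceq\,\, 0 \,\,\preceq\,\,
(1-u_\emptyset) M_{[n]} + u_\emptyset M_\emptyset . $$
Since $M_{[n]} = K^{-1}$ and $M_\emptyset = (K-\Id)^{-1}$, this is the eigenvalue
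bound in (ii).

For $n \leq 2$, the $2^n$ matrices $M_I$ span a space of dimension $2^n-1$. They
satisfy only one linear relation, up to scaling. Both $u$ and $p(K)$ are such
relations, and (iii) follows.
\end{proof}

Part (ii) will be used as follows. If $u^{(\nu)} \to u$, then any sequence of
critical points of the $L_{u^{(\nu)}}$ has a subsequence that converges to a
critical point of $L_u$. We also need a strict form of (N).

\begin{lemma}
\label{lem:strict}
Let $X$ have kernel $K^*$, and let $f$ and $g$ be increasing functions of
$X \cap A$ and $X \cap B$, where $A \cap B = \emptyset$. If $f$ depends on $i$, $g$
depends on $j$, and $K^*_{ij} \neq 0$, then $\Cov(f,g) < 0$.
\end{lemma}

\begin{proof}
For small $\epsilon > 0$, we have $K^* = (1-\epsilon) \tilde K + \frac{\epsilon}{2} \Id$
with $\tilde K \in \cK_n$. Draw $\tilde X$ with kernel $\tilde K$, and replace each
indicator $\tilde X_l$, independently with probability $\epsilon$, by a fair coin.
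The result contains $S$ with probability
$\EE \prod_{l \in S} ((1-\epsilon) \tilde X_l + \frac{\epsilon}{2}) = \det(K^*_S)$,
so we may take it to be $X$. Put $\tilde f = \EE[f \,|\, \tilde X]$ and
$\tilde g = \EE[g \,|\, \tilde X]$. These are functions of $\tilde X \cap A$ and
$\tilde X \cap B$. Conditional independence gives $\Cov(f,g) = \Cov(\tilde f,\tilde g)$.

Each value of $\Delta_l \tilde f$ is a combination of all values of $\Delta_l f$
with positive coefficients, and likewise for $g$. Hence $\tilde f - a \tilde X_i$
and $\tilde g - a \tilde X_j$ are increasing for some $a > 0$. Now (N) implies
$\Cov(\tilde f,\tilde g) \leq a^2 \Cov(\tilde X_i,\tilde X_j) = -a^2 \tilde K_{ij}^2 < 0$.
\end{proof}

Now let $K$ be reducible. Then $M_X$ is the direct sum of the matrices
$M^A = M_{X \cap A}(K_A)$, where $A$ runs over the blocks of $K$. Hence $K$ is
critical if and only if each $K_A$ is critical for the marginal of $u$ on $A$, as
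in \cite[Theorem 3.1]{FSZ}. By (\ref{eq:derivatives}), the Hessian at $K$ is the
direct sum of the Hessians for these marginals and of one form $2Q_{AB}$ for each
pair of blocks, where
$$ Q_{AB}(H) \,\,=\,\, -\EE \tr\bigl(M^A H M^B H^T\bigr)
\qquad \hbox{for } \, H \in \RR^{A \times B}. $$
The next result applies to all critical points of $L^*$, including those that are
not decouplings.

\begin{proposition}
\label{prop:normal}
Let $K$ be a critical point of $L^*$, and let $A \neq B$ be blocks of $K$.
\begin{enumerate}
\item[(i)] If $K^*_{ij} \neq 0$ for some $i \in A$ and $j \in B$, then $Q_{AB}$ has
at least $|A|+|B|-1$ positive eigenvalues.
\item[(ii)] If $K^*$ has no zero entries and $K_A = K^*_A$ up to signs, then
$Q_{AB}$ is positive-definite.
\item[(iii)] If $K^*$ has no zero entries and satisfies (\ref{eq:dominant}), then
$Q_{AB}$ is positive-definite.
\end{enumerate}
\end{proposition}

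\begin{example}
Suppose $K^*$ has no zero entries. By (ii) and (F), its partial decoupling along
$\{\pi_1,\ldots,\pi_r\}$ is nondegenerate of index $\sum_{i<j} |\pi_i|\,|\pi_j|$.
This sharpens \cite[Theorem 11]{BMRU}, which says that it is a saddle point when
$r \geq 2$.
\end{example}

Part (iii) rests on the following correlation inequality. Its hypothesis holds for
the product of two increasing functions, as in (N), and also for the inner product
of two increasing matrix-valued functions.

\begin{lemma}
\label{lem:cycles}
Let $K$ be a kernel on $A \sqcup B$ that satisfies (\ref{eq:dominant}). Let $\phi$
be a function on subsets with $\Delta_i \Delta_j \phi \geq 0$ for all $i \in A$ and
$j \in B$. Then $\EE_K[\phi] \leq \EE_{K_A \oplus K_B}[\phi]$. The inequality is
strict if some such pair has $K_{ij} \neq 0$ and $\Delta_i \Delta_j \phi \not\equiv 0$.
\end{lemma}

\begin{proof}
Call an edge {\em crossing} if it joins $A$ to $B$. For $t \in [0,1]$, let $K(t)$
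be obtained from $K$ by multiplying the crossing entries by $t$. This is a kernel,
it satisfies (\ref{eq:dominant}), and we write $\EE_t$ for its expectation. We have
\begin{equation}
\label{eq:cycles}
\frac{d}{dt} \EE_t[\phi] \,\,=\,\, \sum_\sigma {\rm sign}(\sigma) \cdot
\frac{d}{dt} \Bigl( \prod_{l \in \sigma} K(t)_{l,\sigma(l)} \Bigr) \cdot
\EE_t[\Delta_\sigma \phi].
\end{equation}
The sum is over cyclic permutations $\sigma$ of subsets of size at least two, and
$\Delta_\sigma = \prod_{l \in \sigma} \Delta_l$. By linearity, it suffices to check
this for $\phi = {\bf 1}_{S \subseteq X}$. In that case it is the product rule,
applied to the cycles in the Leibniz expansion of $\det(K(t)_S)$. A crossing
transposition $(i\,j)$ contributes $-2t K_{ij}^2 \gamma_{ij}$, where
$\gamma_{ij} = \EE_t[\Delta_i \Delta_j \phi] \geq 0$. We shall see that these terms
outweigh all others.

First we bound conditional probabilities. Set $\mu_l = \min(K_{ll},1-K_{ll})$. Given
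$X \cap S$, with $l \notin S$, the probability of $l \in X$ is
$K_{ll} - b^T (D+E)^{-1} b$. Here $b$ is the restriction to $S$ of column $l$ of
$K(t)$, the matrix $E$ is the off-diagonal part of $K(t)_S$, and $D$ is diagonal with
$|D_{jj}| \geq \mu_j$. By (\ref{eq:dominant}), we have $\|D^{-1} b\|_1 \leq 1/6$,
$\|E D^{-1}\|_{\infty \to \infty} \leq 1/6$ and $\|b\|_\infty \leq \mu_l/6$. The
geometric series gives $|b^T (D+E)^{-1} b| \leq \mu_l/30$. Therefore both $l \in X$
and $l \notin X$ have conditional probability at least
$\lambda_l = \frac{29}{30} \mu_l$, and $\sum_{l \neq i} |K_{il}|/\lambda_l \leq 5/29$
for every $i$.

Let $Z$ be an undirected cycle of length at least three with $m > 0$ crossing
edges. Then $m \geq 2$. Write $K_Z$ for the product of the entries of $K$ along $Z$.
We assign $Z$ to one of its crossing edges $ij$ for which $|K_{ij}|$ is largest, and
we let $S$ be the set of its other vertices. The function $\Delta_Z \phi$ is a signed
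sum of the nonnegative values of $\Delta_i \Delta_j \phi$ over the $2^{|S|}$
possibilities for $X \cap S$. Given $X \setminus Z$, each possibility has probability
at least $\prod_{l \in S} \lambda_l$. Hence the two orientations of $Z$ contribute
to (\ref{eq:cycles}) at most
\begin{equation}
\label{eq:onecycle}
2t \,\gamma_{ij} \cdot m\, |K_Z| \prod_{l \in S} \lambda_l^{-1}.
\end{equation}

Give a path $v_0 v_1 \cdots v_r$ the weight $\prod_{s=1}^r |K_{v_{s-1} v_s}|/\lambda_{v_s}$.
The paths starting at a fixed vertex have total weight at most
$\sum_{r \geq 0} (5/29)^r = 29/24$. There are $m-1 \geq m/2$ ways to choose a second
crossing edge $e$ of $Z$. Removing $ij$ and $e$ leaves two paths that start at $i$
and $j$. They are not both of length zero, and they determine the pair $(Z,e)$.
Since $|K_e| \leq |K_{ij}|$, the number $|K_Z| \prod_{l \in S} \lambda_l^{-1}$ is at
most $K_{ij}^2$ times the product of their weights. So the sum of
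(\ref{eq:onecycle}) over all cycles assigned to $ij$ is at most
$$ 2t\, K_{ij}^2 \gamma_{ij} \cdot 2 \bigl( (29/24)^2 - 1 \bigr)
\,\,=\,\, \tfrac{265}{288} \cdot 2t\, K_{ij}^2 \gamma_{ij}. $$
We conclude that
$\frac{d}{dt} \EE_t[\phi] \leq - \frac{23}{144}\, t \sum_{i \in A, j \in B} K_{ij}^2 \gamma_{ij}$.
Integration over $[0,1]$ gives both claims, because every subset has positive
probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
Since $K$ is critical, $\EE[M^A] = 0$ and $\EE[M^B] = 0$.

(i) The matrix of $Q_{AB}$ is $-\EE[M^A \otimes M^B]$. We regard it as a Hermitian
form on $\CC^A \otimes \CC^B$. Its value at a nonzero tensor $x \otimes y$ is
$-\Cov(\bar x^T M^A x,\, \bar y^T M^B y)$. This is positive by
Lemmas~\ref{lem:basic}(i) and~\ref{lem:strict}. The eigenvectors with eigenvalue at
most $0$ therefore span a complex projective subspace that misses the Segre variety.
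That variety has dimension $|A|+|B|-2$, so the subspace has codimension at least
$|A|+|B|-1$. This dimension count is familiar from the study of entangled
subspaces~\cite{Par}.

(ii) We may assume $K_A = K^*_A$. Given $H \neq 0$, label $A$ as $\{1,\ldots,a\}$ so
that the first row of $H$ is nonzero. Iterating (\ref{eq:schur}) yields
$M^A = \sum_{i=1}^a \xi_i w_i w_i^T$, where $w_i$ is determined by $X \cap [i-1]$ and
$w_1 = e_1$. With $v_i = H^T w_i$, we obtain
$$ Q_{AB}(H) \,\,=\,\, - \sum_{i=1}^a \EE \bigl[\, \xi_i \cdot v_i^T M^B v_i \,\bigr]. $$
Condition on $X \cap [i-1]$. Then $\xi_i$ is an increasing function of
${\bf 1}_{i \in X}$, and it has mean zero because $K_A$ is the kernel of $X \cap A$.
The factor $v_i^T M^B v_i$ is an increasing function of $X \cap B$. By (N), each
expectation in the sum is at most $0$. The first one is negative by
Lemmas~\ref{lem:basic}(i) and~\ref{lem:strict}, since $v_1 \neq 0$.

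(iii) Let $H \neq 0$ and $\phi = \tr(M^A H M^B H^T)$. For $i \in A$ and $j \in B$,
formula (\ref{eq:increment}) shows that $\Delta_i \Delta_j \phi$, at a set avoiding
$i$ and $j$, is a positive multiple of $((M^A H M^B)_{ij})^2$. At the empty set this
is nonzero for some pair $i,j$. We apply Lemma~\ref{lem:cycles} to the kernel
$K^*_{A \cup B}$ and find $\EE[\phi] < \tr(\EE[M^A]\, H \,\EE[M^B]\, H^T) = 0$.
\end{proof}

We call a data vector $u$ {\em repelling} if the following holds. Whenever a
critical point of $L_u$ vanishes on $S \times T$, for a splitting $[n] = S \sqcup T$
into nonempty sets, its Hessian is positive-definite in the entries indexed by
$S \times T$.

\begin{corollary}
\label{cor:reducible}
Let $K^*$ be irreducible and let $u$ be sufficiently close to $p(K^*)$. Then every
reducible critical point of $L_u$ has index at least $n-1$. Under the hypotheses of
Theorem~\ref{thm:count}(b), the vector $u$ is repelling.
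\end{corollary}

\begin{proof}
Both properties are open in $u$, by Lemma~\ref{lem:basic}(ii), so we may take
$u = p(K^*)$. Order the blocks $A_1,\ldots,A_r$ of the critical point so that each
$A_s$ with $s \geq 2$ is joined to an earlier block in the graph of $K^*$. By
Proposition~\ref{prop:normal}(i), the first of these pairs contributes at least
$|A_1|+|A_2|-1$ to the index, and each later pair contributes at least $|A_s|$. These
numbers add up to $n-1$.

For the second claim, we need all forms $Q_{AB}$ to be positive-definite. If
(\ref{eq:dominant}) holds then this is Proposition~\ref{prop:normal}(iii). If
$n \leq 5$ then one of the two blocks, say $A$, has size at most two. Now
$K_A = K^*_A$ up to signs by Lemma~\ref{lem:basic}(iii), and
Proposition~\ref{prop:normal}(ii) applies.
\end{proof}

\section{Spanning Trees}
\label{sec3}

The group $G$ acts freely on the open set $\cK_n^\circ$ of irreducible kernels. The
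quotient $\cM_n^\circ = \cK_n^\circ/G$ is a manifold of dimension $d = \binom{n+1}{2}$,
whose points are the irreducible DPPs. All cohomology in this section has
coefficients in $\mathbb{Z}/2\mathbb{Z}$.

\begin{proposition}
\label{prop:betti}
The Poincar\'e polynomial of $\cM_n^\circ$ is $h_n(t)$. The sum of its Betti numbers
is~$n^{n-2}$.
\end{proposition}

This is a computation in toric topology, in the spirit of Davis and Januszkiewicz
\cite{DJ}. The same $h$-numbers of matroids are the Betti numbers of the toric
quiver varieties of Hausel and Sturmfels \cite{HS}. We give a direct proof.

\begin{proof}
Let $\Gamma = (V,E)$ be a connected graph, with loops and parallel edges allowed.
Consider the vectors $x \in \RR^E$ whose support connects $V$. The group
$\{\pm 1\}^V/\{\pm 1\}$ acts freely on this open set, by multiplying each coordinate
with the signs at its two endpoints. Let $Y_\Gamma$ be the quotient. The matrix
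logarithm $K \mapsto \log \Theta$ is a diffeomorphism from $\cK_n$ onto the space of
symmetric matrices. It commutes with $G$ and preserves blocks. Hence
$\cM_n^\circ \cong \RR^n \times Y_\Gamma$ for the complete graph $\Gamma$.

Each edge $e$ gives a character of the sign group, and hence a real line bundle on
$Y_\Gamma$. Let $\omega_e$ be its first Stiefel--Whitney class. We show by induction
on $|E|$ that these classes generate the ring $H^*(Y_\Gamma)$. If $|V| = 1$ then
$Y_\Gamma$ is a vector space. Otherwise, fix an edge $e$ that is not a loop. The
coordinate $x_e$ is a section of its line bundle, transverse to the zero section.
Its zero set is $Y_{\Gamma \setminus e}$, which is empty if $e$ is a bridge. On the
complement we can normalize $x_e > 0$. This identifies the complement with
$\RR_{>0} \times Y_{\Gamma/e}$. The Gysin sequence reads
$$ \cdots \,\to\, H^{k-1}(Y_{\Gamma \setminus e}) \,\to\, H^k(Y_\Gamma)
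\,\to\, H^k(Y_{\Gamma/e}) \,\to\, \cdots . $$
The classes $\omega_f$ with $f \neq e$ restrict to the corresponding classes on both
smaller spaces, where they generate by induction. So the map to $H^k(Y_{\Gamma/e})$
is onto for all $k$, and the sequence breaks into short exact sequences. The map
from $H^{k-1}(Y_{\Gamma \setminus e})$ sends a polynomial in the $\omega_f$ to its
product with $\omega_e$. This completes the induction.

It follows that the Poincar\'e polynomials satisfy
$P_\Gamma = P_{\Gamma/e} + t P_{\Gamma \setminus e}$. At $t=1$ this is the
deletion--contraction recursion for spanning trees. For
$R_\Gamma = (1-t)^{|V|-1} P_\Gamma$, it says that
$R_\Gamma = (1-t) R_{\Gamma/e} + t R_{\Gamma \setminus e}$. This is the recursion for
the probability that $\Gamma$ stays connected. The initial values agree in both cases.
\end{proof}

\begin{lemma}
\label{lem:morse}
For almost all $u$, every critical point of $L_u$ is nondegenerate.
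\end{lemma}

\begin{proof}
By (F), the map $(u,K) \mapsto \sum_I u_I M_I(K)$ is a submersion on
$\RR_{>0}^{2^n} \times \cK_n^\circ$. By Sard's theorem and homogeneity in $u$, the
irreducible critical points are nondegenerate for almost all data. In particular,
there are then at most countably many. The same holds for all marginals of almost
every~$u$.

It remains to treat the forms $Q_{AB}$. Fix disjoint sets $A,B$, marginals on them
as above, and irreducible critical points $K_A,K_B$ for these marginals. Then
$\det(Q_{AB})$ is a polynomial on the affine space of vectors $u$ with the given
marginals. We claim that it is nonzero. By (F) and the relation $\sum_I p_I M_I = 0$,
there is a vector $\alpha$ with $\sum_I \alpha_I = 0$ and
$\sum_I \alpha_I M_I(K_A) = \Id$. Choose $\beta$ likewise for $K_B$. Adding
$s\, \alpha_{I \cap A}\, \beta_{I \cap B}$ to $u_I$ preserves both marginals, and it
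changes $Q_{AB}$ by a nonzero multiple of $s \cdot \Id$. This proves the claim. The
lemma follows from Fubini's theorem.
\end{proof}

\begin{proposition}
\label{prop:morse}
Suppose that all critical points of $L_u$ are nondegenerate.
\begin{enumerate}
\item[(i)] If every reducible critical point has index greater than $k$, then
$m_k(u) \geq h_{n,k}$.
\item[(ii)] If $u$ is repelling, then $m_k(u) \geq h_{n,k}$ for all $k$, and
$\sum_k (-1)^k m_k(u) = h_n(-1)$.
\end{enumerate}
\end{proposition}

\begin{example}[$n=3$]
For $u = \frac{1}{32}(1,5,5,5,5,5,5,1)$, the computation in \cite[Example 4.3]{FSZ}
gives $11$ irreducible critical points, of which five are local maxima. This vector
is repelling. Indeed, for the splitting $\{1,2\} \sqcup \{3\}$, the relevant part of
the Hessian is a positive multiple of $C^{-1} + (\Id-C)^{-1}$, where
$C = K_{\{1,2\}}$. We have $h_3(-1) = -1$. So, provided the $11$ points are
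nondegenerate, five have even index and six have odd index. This matches the five
local maxima.
\end{example}

\begin{proof}[Proof of Proposition \ref{prop:morse}]
There are finitely many critical points, by Lemma~\ref{lem:basic}(ii). Multiply the
gradient of $L_u$ by a positive $G$-invariant function so that its flow is complete.
This flow commutes with $G$. Since the sets $\{L_u \geq a\}$ are compact, every
trajectory ascends to a critical point. Let $W(K)$ be the set of points that flow to
$K$. We use two standard facts about gradient flows of Morse functions. First, $W(K)$
is an embedded open cell whose codimension is the index of $K$. Second, every other
point in its closure flows to a critical point of strictly smaller value.

List the orbits of critical points as $O_1,\ldots,O_r$, in order of weakly increasing
value. Let $P_j \subset \cM_n^\circ$ be the image of the irreducible kernels that flow
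to $O_j$. Then each union $P_1 \cup \cdots \cup P_j$ is closed. Poincar\'e duality,
Proposition~\ref{prop:betti}, and the long exact sequences for cohomology with
compact support give
\begin{equation}
\label{eq:cells}
h_{n,k} \,\,=\,\, \dim H_c^{d-k}(\cM_n^\circ) \,\,\leq\,\,
\sum_{j=1}^r \dim H_c^{d-k}(P_j).
\end{equation}
A reducible kernel is fixed by a nontrivial element of $G$, so it flows to a reducible
critical point. Hence, if $O_j$ is irreducible of index $k'$, then
$P_j \cong \RR^{d-k'}$. These orbits contribute exactly $m_k(u)$ to (\ref{eq:cells}).
If $O_j$ is reducible of index greater than $k$, then $P_j$ is empty or a manifold of
dimension less than $d-k$. It contributes nothing, and (i) follows.

Now let $u$ be repelling, and let $K$ be a critical point that vanishes on
$S \times T$. The kernels that vanish on $S \times T$ form the fixed locus $F$ of an
element of $G$, so $F$ is invariant under the flow. The negative eigenspace of the
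Hessian at $K$ is tangent to $F$. Thus the stable manifold of $K$ for the flow on $F$
has the same dimension as $W(K)$. It therefore contains a neighborhood of $K$ in
$W(K)$, and invariance gives $W(K) \subseteq F$. So $P_j$ is empty for all reducible
orbits. Now (\ref{eq:cells}) gives the inequalities in (ii). The equation follows
from the additivity of the Euler characteristic with compact support.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
The statements about almost all $u$ follow from (\ref{eq:lowdegree}),
Corollary~\ref{cor:reducible}, Lemma~\ref{lem:morse} and Proposition~\ref{prop:morse}.
The lower bounds on the $m_k(u)$ add up to $\beta = \binom{2n-3}{n-1}$ in case (a),
and to $\beta = n^{n-2}$ in case (b).

Take such data $u^{(\nu)} \to p(K^*)$. For each $\nu$, choose irreducible critical
points from $\beta$ distinct orbits, of index at most $n-2$ in case (a). After passing
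to a subsequence, they converge to critical points of $L^*$. We claim that the limits
are irreducible. In case (a), a limit has index at most $n-2$, so the claim follows
from Corollary~\ref{cor:reducible}. In case (b), suppose that a limit vanishes on
$S \times T$. Near that limit, and for large $\nu$, the function $L_{u^{(\nu)}}$ is
strictly convex in the entries indexed by $S \times T$. It is also an even function
of this group of entries. Hence all its nearby critical points vanish on $S \times T$,
which is a contradiction.

By changing signs, we may assume that limits in the same orbit are equal. When a
system of equations is perturbed, the number of solutions that converge to a given
solution is at most its multiplicity. So the multiplicities of our limits add up to
at least $\beta$.
\end{proof}

The hypotheses of Theorem~\ref{thm:count}(b) pass to principal submatrices. We can
therefore choose a set partition of $[n]$ and combine irreducible critical points on
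its parts. For almost all $u$ near $p(K^*)$, the total number of critical points is
thus at least the number of forests on $[n]$. For $n=3,4,5$ this is $7, 38, 291$,
while the number of partial decouplings is $5, 15, 52$.

\section{Matchings and Paths}
\label{sec4}

We now construct kernels with simple likelihood functions. We write $L^*_A$ for the
population likelihood of $K^*_A$. Split off the last item of $K$ as in
(\ref{eq:schur}), with $A = [n-1]$. Let $q$ and $q^*$ be the conditional probabilities
of $n \in X$ for $K$ and for $K^*$. Both are functions of $X \cap A$, and
\begin{equation}
\label{eq:chain}
L^*(K) \,\,=\,\, L^*_A(C) \,+\, \EE\bigl[\, q^* \log q + (1-q^*) \log(1-q) \,\bigr].
\end{equation}
Replacing $(b,\, c-\frac12)$ by $(\sqrt{s}\, b,\, s(c-\frac12))$ multiplies $q - \frac12$
by $s$. We differentiate at $s=1$ and see that every critical point of $L^*$ satisfies
\begin{equation}
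\label{eq:radial}
\EE \biggl[ \frac{(q^*-q)(q-\frac12)}{q(1-q)} \biggr] \,\,=\,\, 0.
\end{equation}
The vector $b$ is controlled by the values of $q$ at the empty set and at $A$:
\begin{equation}
\label{eq:spread}
q(\emptyset) - q(A) \,\,=\,\, b^T \bigl( C^{-1} + (\Id-C)^{-1} \bigr) b
\,\,\geq\,\, 4 \|b\|^2 .
\end{equation}

\begin{lemma}
\label{lem:isolated}
If $K^* = C^* \oplus \frac12$, then every critical point of $L^*$ has the form
$C \oplus \frac12$.
\end{lemma}

\begin{proof}
Here $q^* \equiv \frac12$, so (\ref{eq:radial}) forces $q \equiv \frac12$. Now
(\ref{eq:spread}) gives $b = 0$, and hence $c = \frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
Suppose that $K^*$ has a block $A$ with $|A| \geq 3$. By Theorem~\ref{thm:count}(a),
the function $L^*_A$ has at least three irreducible critical points, counted with
multiplicity. The point $K^*_A$ has multiplicity one by (F), so there is another orbit.
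Substituting a matrix from that orbit for the block $K^*_A$ of $K^*$ gives a critical
point of $L^*$ which is not a partial decoupling.

Now suppose that all components of $\Gamma$ have at most two vertices. Let $K^*$ be
$\frac12 \Id$ plus $\epsilon$ times the adjacency matrix of $\Gamma$. For $\epsilon = 0$,
the only critical point is $\frac12 \Id$, by Lemma~\ref{lem:isolated} applied to each
item. By Lemma~\ref{lem:basic}(ii), all critical points tend to $\frac12 \Id$ as
$\epsilon \to 0$.

Let $B \neq [n]$ be a block of $K^*$ and $A$ its complement. Let $H$ be the
$A \times B$ submatrix of $K$, and define $M^A,M^B$ from $K_A,K_B$ as before. These two
random matrices are independent. Their means $g_A,g_B$ are the gradients of
$L^*_A,L^*_B$. By Schur complements,
\begin{align*}
L^*(K) - L^*_A(K_A) - L^*_B(K_B)
\,&=\, \EE \log \det \bigl(\Id - M^A H M^B H^T\bigr) \\
&=\, -\tr(g_A H g_B H^T) \,-\, \tfrac12 \Psi(H) \,+\, O(\|H\|^6),
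\end{align*}
where $\Psi(H) = \EE \tr\bigl((M^A H M^B H^T)^2\bigr)$. This power series converges
uniformly, with its derivatives, for $(K,\epsilon)$ near $(\frac12 \Id, 0)$. At a
critical point, differentiation in $K_A$ gives $g_A = O(\|H\|^2 \|g_B\| + \|H\|^4)$,
and the same holds with $A$ and $B$ exchanged. Hence $g_A$ and $g_B$ are $O(\|H\|^4)$.
Differentiation in the direction $H$ now gives $\Psi(H) = O(\|H\|^6)$.

At $(K,\epsilon) = (\frac12 \Id, 0)$, the matrices $M^A,M^B$ are diagonal, with
independent uniform entries $\pm 2$, and so $\Psi(H) = 16 \sum_{i,j} H_{ij}^4$. By
continuity, $\Psi(H)$ is at least a positive constant times $\|H\|^4$ nearby. We
conclude that $H = 0$ when $\epsilon$ is small. Thus each block of a critical point
lies in a block of $K^*$ and has size at most two. By Lemma~\ref{lem:basic}(iii), the
critical point is a partial decoupling, up to signs.
\end{proof}

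For Theorem~\ref{thm:benign} we use a path whose edge weights decrease rapidly.

\begin{proof}[Proof of Theorem \ref{thm:benign}]
To a kernel $K^* \in \cK_n$ we attach the quartic polynomial
$$ f_{K^*}(\eta) \,\,=\,\, \EE \bigl[ (\eta^T M \eta - M_{nn})^2 \bigr]
\qquad \hbox{for } \, \eta \in \RR^n, $$
where $M = M_X(K^*)$ and $X$ has kernel $K^*$. We construct, by induction on $n$, an
irreducible kernel $K^*$ with two properties.
\begin{enumerate}
\item[(P)] Every critical point of $L^*$ of index $0$ lies in the orbit of $K^*$.
\item[(Q)] The only critical points of $f_{K^*}$ with positive semidefinite Hessian
are $\pm e_n$, and the Hessian at these points is positive-definite.
\end{enumerate}
This suffices, because (P) is an open condition on irreducible kernels. Indeed, for
kernels close to $K^*$, all critical points of index $0$ are close to the orbit of
$K^*$, by Lemma~\ref{lem:basic}(ii) and (P). By (F) and the implicit function theorem,
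there is only one critical orbit there. It must be that of the perturbed kernel.

For $n=1$ we take $K^* = \frac12$. Here (P) is clear, and $f_{K^*} = 4(\eta^2-1)^2$
satisfies (Q). Suppose that $C^*$ has been constructed on $A = [n-1]$. With
$e = e_{n-1}$, we set
$$ K^* \,=\, \begin{bmatrix} C^* & \epsilon\, e \\ \epsilon\, e^T & \frac12 \end{bmatrix}
\qquad {\rm and} \qquad N \,=\, M_{X \cap A}(C^*). $$
The distribution of $N$ does not depend on $\epsilon$. We have $\EE[N] = 0$ and
$q^* = \frac12 - \epsilon^2 e^T N e$. We show that $K^*$ satisfies (P) and (Q) for all
small $\epsilon > 0$.

Suppose that (P) fails along a sequence $\epsilon \to 0$. We may assume that the
offending critical points converge. Their limit is a critical point of index $0$ for
$\epsilon = 0$. By Lemma~\ref{lem:isolated} and property (P) for $C^*$, it equals
$C^* \oplus \frac12$ after a change of signs. In particular $q \to \frac12$. Applying
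the Cauchy--Schwarz inequality to (\ref{eq:radial}), we find
$q - \frac12 = O(\epsilon^2)$. In view of (\ref{eq:spread}), we can write
$b = \epsilon \eta$ and $c = \frac12 + \epsilon^2 \kappa$, with $\eta$ and $\kappa$
bounded. We may assume that they converge too.

The Kullback--Leibler divergence between coins with biases $q^*$ and $q$ is
$(q-q^*)^2$ times an analytic function that equals $2$ at $(\frac12,\frac12)$. In the
new coordinates, (\ref{eq:chain}) therefore becomes
$$ L^* \,\,=\,\, L^*_A(C) \,-\, \epsilon^4 R(C,\eta,\kappa,\epsilon)
\,+\, \hbox{(a function of $\epsilon$)}, $$
where $R$ is analytic, also at $\epsilon = 0$, and
$$ R(C^*,\eta,\kappa,0) \,\,=\,\, 2\, \EE\bigl[ (\kappa - \eta^T N \eta + e^T N e)^2 \bigr]
\,\,=\,\, 2 \kappa^2 + 2 f_{C^*}(\eta). $$
The limit of $(\eta,\kappa)$ is a critical point of this function with positive
semidefinite Hessian. By property (Q) for $C^*$, it is $(e,0)$, after possibly changing
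the sign of the last item. For $\epsilon > 0$, the likelihood equations are
$$ \nabla_C \bigl(L^*_A - \epsilon^4 R\bigr) \,=\, 0 \qquad {\rm and} \qquad
\nabla_{\eta,\kappa} R \,=\, 0. $$
At $(C,\eta,\kappa) = (C^*,e,0)$ and $\epsilon = 0$, the Jacobian of this system is
block triangular. It is invertible by (F) and (Q). Hence the system has only one nearby
solution when $\epsilon$ is small. That solution is the true kernel $K^*$. This
contradiction proves (P).

To prove (Q), write $\eta = (z,s)$ with $s \in \RR$. By (\ref{eq:schur}), we have
$\eta^T M \eta = z^T N z + \xi y^2$ and $M_{nn} = \xi$, where
$y = s - \epsilon\, e^T N z$. Given $X \cap A$, the variable $\xi$ has mean $0$ and
variance $\rho = 1/(q^*(1-q^*))$. Therefore
$$ f_{K^*}(z,s) \,\,=\,\, F(z) \,+\, \EE\bigl[ \rho\, (y^2-1)^2 \bigr],
\qquad {\rm where} \quad F(z) = \EE\bigl[(z^T N z)^2\bigr]. $$
The quartic form $F$ is positive for $z \neq 0$, since $N \succ 0$ with positive
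probability. Consider a critical point $(z,s)$. Since $f_{K^*}$ is even, we may assume
$s \geq 0$. Differentiation in the direction $(z,s)$ gives
$F(z) = \EE[\rho\, y^2 (1-y^2)] \leq \EE[\rho]/4$. So $z$ is bounded independently of
$\epsilon$, and $|y-s| < \frac14$ holds for all outcomes when $\epsilon$ is small.

If $s \leq \frac14$, then the second derivative in $s$ is
$4\, \EE[\rho\,(3y^2-1)] < 0$. If $s > \frac14$, then $y > 0$, and differentiation in the
direction $(z,s-1)$ gives
$$ F(z) \,+\, \EE\bigl[ \rho\, y\,(y+1)(y-1)^2 \bigr] \,\,=\,\, 0. $$
This forces $z = 0$ and $s = 1$. Finally, the Hessian at $e_n$ is the form
$(z,s) \mapsto 8\, \EE[\rho\, (s - \epsilon\, e^T N z)^2]$. If it vanishes at $(z,s)$,
then $\epsilon\, e^T N z = s$ for all outcomes. Taking expectations gives $s = 0$, and
then $z = 0$ by (F). This proves (Q).
\end{proof}

Our path kernels can be taken arbitrarily close to $\frac12 \Id$. Hence the open set in
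Theorem~\ref{thm:benign} can be chosen to consist of kernels that have no zero entries
and satisfy (\ref{eq:dominant}). Their population likelihoods have exactly one local
maximum, and at least $n^{n-2}-1$ irreducible critical points of positive index,
counted with multiplicity.

We end with two questions that remain open. The first is whether
Theorem~\ref{thm:count}(b) holds for every kernel without zero entries. This would
follow if the forms $Q_{AB}$ were positive-definite for all such kernels, and the
smallest undecided case is $|A| = |B| = 3$. The second is to find the smallest possible
number of irreducible critical points. We have not shown that either of our lower
bounds on that number is attained for $n \geq 3$.

\end{document}
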